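\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Act}{\mathcal{F}}
\newcommand{\Maj}{\mathcal{M}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\maj}{\operatorname{maj}}

\begin{document}
\title{Reproducing Personalized Feeds by Local Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether peer influence can do whatever a personalized feed does in Li and Yan's logic of filter bubbles. Let all agents simultaneously adopt, attitude by attitude, the majority view of those who differ from them on at most $k$ attitudes, keeping their view in a tie. For $k\leq2$, a population of $n$ agents makes at most $\binom n2$ changes in total. For every $k\geq3$, each feed model is reproduced exactly, at regular intervals, after adding suitable agents and attitudes subject to the same rule. Predicting the formation and dissolution of bubbles accordingly passes from polynomial time to PSPACE-complete. We also show that, for a suitably small range of influence, a bubble of arbitrarily small diameter can cross almost the whole space of attitudes without any outside influence.
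\end{abstract}

\section{Introduction}

A filter bubble has two ingredients: a cohesive group that is cut off from others, and a feed that makes it so or keeps it so. Li and Yan (2026) formalize both. Agents carry profiles of attitudes, the network is computed from the distances between profiles, and a \emph{feed model} rewrites the profiles. They contrast this \emph{external} source of change with the \emph{internal} one, in which agents respond to their peers. The contrast suggests a large difference in power, since a feed may address agents by name and consult any part of the network. We ask whether the difference shows in the resulting behaviour. Can peer influence alone do whatever a feed does?

We take a plain form of influence: in each round, every agent follows the majority of those who differ from her on at most $k$ attitudes. Combinations of threshold influence with similarity-based links are familiar in social network logic (Smets and Vel\'azquez-Quesada 2020), and their stabilization has been characterized for a single attitude (Baccini, Christoff, and Verbrugge 2022). The two nearest classical processes are tame. Simultaneous majority on a fixed undirected graph reaches period at most two in polynomial time (Goles and Olivos 1980; Goles, Fogelman-Souli\'e, and Pellegrin 1985). Averaging over nearby opinions in Euclidean space (Hegselmann and Krause 2002) converges in polynomial time (Bhattacharyya et al.\ 2013). Hoefer et al.\ (2026) study median and other ordinal variants, in which agents adopt only opinions already held, whereas our rule also creates new profiles. Computational universality is known when an update schedule is imposed on a symmetric network (Goles et al.\ 2016; R\'ios-Wilson and Theyssier 2021), or when the rule for forming links is specially designed (Chazelle 2012). Our rule has no schedule, no weights, and no stubborn agents, and its links are given by Hamming distance alone.

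The answer changes between $k=2$ and $k=3$. For $k\leq2$, every run stabilizes after quadratically many changes, so even the feed that reverses all attitudes is out of reach. For $k\geq3$, every feed model has an \emph{environment} of additional agents and attitudes, independent of the initial profiles, in which a fixed number of majority rounds has exactly the effect of one feed update. An observer who samples only the original agents and attitudes at these intervals cannot tell the platform from peer influence. We then turn to bubbles in the whole population. We determine the complexity of predicting them, and we show that a wide gap between a bubble and its outsiders does not ensure persistence, even if the outsiders stay put and influence no member.

Section~2 defines the majority feed and environments. Section~3 proves stabilization, and Section~4 proves the reproduction theorem. Section~5 treats bubbles, and Section~6 concludes.

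\section{Network models and the majority feed}

\subsection{Models, feeds, and bubbles}

We recall the notions of Li and Yan (2026). Let $A$ and $P$ be finite nonempty sets of agents and atoms, let the nominals in $\Omega$ name the agents bijectively, and let $G=\{0,\frac1m,\ldots,1\}$. Given a normalized pseudometric $\delta$ on $\wp(P)$, a \emph{network model} $M$ is determined by the profiles $S_M(a)\subseteq P$. For $r\in G$, the formula $\langle r\rangle\varphi$ holds at $a$ if $\varphi$ holds at some $b$ with $\delta(S_M(a),S_M(b))\leq r$. Its dual is $[r]\varphi$, and $@_i\varphi$ evaluates $\varphi$ at the agent named by $i$.

A \emph{feed model} $\Act=(E,\pre,\post)$ has finitely many events, with preconditions that select exactly one event $e_a$ at each agent $a$. In the updated model $M\otimes\Act$, agent $a$ holds $p$ iff $M,a\models\post(e_a,p)$. A feed model thus determines a map from $\wp(P)^A$ to itself. The \emph{run} from $M$ has \emph{stages} $M\otimes\Act^t$ for $t\geq0$, and \emph{round} $t$ leads from stage $t$ to stage $t+1$.

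For $\varepsilon<\eta$ in $G$, a nonempty group $I\subseteq A$ is an \emph{$(\varepsilon,\eta)$-bubble} if its members are within $\varepsilon$ of each other and farther than $\eta$ from all other agents. The bubble \emph{forms}, \emph{persists}, or \emph{dissolves} in a round if $I$ is a bubble only after the round, both before and after it, or only before it, respectively.

Write $h(S,T)=|S\triangle T|$, and write $h(a,b)$ for $h(S_M(a),S_M(b))$. A \emph{Hamming model} is a network model with $\delta=h/|P|$.

\subsection{The majority feed}

\begin{definition}[Majority feed]
In a Hamming model, $b$ is a \emph{neighbour} of $a$ at \emph{radius} $k$ if $h(a,b)\leq k$. In particular, $a$ is her own neighbour. Let $s_p(a)$ and $o_p(a)$ be the numbers of neighbours who agree and disagree with $a$ on $p$. The \emph{majority feed} $\Maj$ changes $p$ at $a$ exactly when $o_p(a)>s_p(a)$. The majority feed with \emph{threshold} $r$ is the one with radius $\lfloor r|P|\rfloor$.
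\end{definition}

\begin{proposition}
For $r\in G$, the majority feed with threshold $r$ is a feed model.
\end{proposition}

\begin{proof}
The formula
\[
\maj(\varphi):=\bigvee_{\substack{J\subseteq J'\subseteq\Omega\\ 2|J|>|J'|}}
\Bigl([r]\bigvee_{j\in J'}j\ \land\ \bigwedge_{j\in J}\langle r\rangle(j\land\varphi)\Bigr)
\]
holds at $a$ iff more than half of her neighbours satisfy $\varphi$. Take one event $e$, with $\pre(e)=\top$ and $\post(e,p)=\maj(p)\lor(p\land\neg\maj(\neg p))$.
\end{proof}

Taking $m=|P|$ makes every radius $k\leq|P|$ available. The nominals serve only to count, so $\Maj$ is a purely internal process expressed in the external formalism.

\begin{definition}[Environment]
An \emph{environment} for $(A,P)$ consists of finite sets $A^+\supseteq A$ and $P^+\supseteq P$ and a map $H:A^+\to\wp(P^+)$ with $H(a)\cap P=\varnothing$ for $a\in A$. For a model $M$ over $(A,P)$, let $M^+$ be the Hamming model in which $a\in A$ has profile $S_M(a)\cup H(a)$ and $b\in A^+\setminus A$ has profile $H(b)$. The environment \emph{reproduces} a map $\Phi:\wp(P)^A\to\wp(P)^A$ at radius $k$ with delay $T\geq1$ if, for every $M$,
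\begin{equation}\label{eq:reproduce}
M^+\otimes\Maj^T=\Phi(M)^+,
\end{equation}
where $\Maj$ has radius $k$. It reproduces a feed model if it reproduces its map.
\end{definition}

The added agents obey the majority rule like everyone else. By \eqref{eq:reproduce}, they are back in their initial profiles after $T$ rounds, so the whole run of $\Phi$ is reproduced.

\section{Stabilization at radius at most two}

Call an update \emph{conformist} at radius $k$ if it changes $p$ at $a$ only when $o_p(a)>s_p(a)$. This covers the majority feed, and also any platform that selects which of the majority's changes take effect.

\begin{lemma}\label{lem:noswap}
Let $k\leq2$. If two neighbours disagree on $p$, a conformist update changes $p$ at no more than one of them.
\end{lemma}

\begin{proof}
Let $a,b$ be such neighbours, and let $c$ be any neighbour of $a$ who disagrees with $a$ on $p$. Then $b$ and $c$ agree on $p$, and
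\[
h(b,c)\leq(h(a,b)-1)+(h(a,c)-1)\leq2k-2\leq k.
\]
Hence $o_p(a)\leq s_p(b)$, and symmetrically $o_p(b)\leq s_p(a)$. If both changed $p$, we would have $s_p(a)<o_p(a)\leq s_p(b)<o_p(b)\leq s_p(a)$.
\end{proof}

We combine this with a truncated disagreement potential, of the kind used for the Hegselmann--Krause model by Roozbehani, Megretski, and Frazzoli (2008).

\begin{theorem}[Stabilization]\label{thm:stable}
Let $k\leq2$. Any sequence of updates that are conformist at radius $k$ changes at most $\binom{|A|}2$ attitudes in total, counted over all agents, atoms, and rounds. In particular, every run of $\Maj$ is constant from stage $\binom{|A|}2$ on.
\end{theorem}

\begin{proof}
Put $\Lambda=\sum_{\{a,b\}}\min\{h(a,b),k\}$, summed over pairs of distinct agents. Consider one update, and let primes denote values after it. A pair of non-neighbours contributes $k$ before the update and at most $k$ after it. Therefore
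\[
\Lambda'-\Lambda\leq\sum_{\{a,b\}:\,h(a,b)\leq k}\bigl(h'(a,b)-h(a,b)\bigr).
\]
We split the right-hand side by atoms. Let $C_p$ be the set of agents who change $p$. Only pairs with exactly one member in $C_p$ contribute for $p$. If $a\in C_p$, then by Lemma~\ref{lem:noswap} all her $o_p(a)$ disagreeing neighbours lie outside $C_p$, and each of these pairs contributes $-1$. At most $s_p(a)-1$ pairs containing $a$ contribute $+1$. Since $o_p(a)\geq s_p(a)+1$, we obtain $\Lambda'-\Lambda\leq-2\sum_p|C_p|$. The bound follows from $0\leq\Lambda\leq2\binom{|A|}2$. Finally, a round of $\Maj$ that changes nothing is repeated forever.
\end{proof}

\begin{corollary}\label{cor:no}
If a feed model has a run that does not become constant, then no environment reproduces it at radius at most two. This applies to the feed with $\post(e,p)=\neg p$.
\end{corollary}

\section{Reproduction of feeds at radius at least three}

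We first express a feed by agents who travel between places and notice only whether they are alone. We then implement their journeys by majority influence. The driving force comes from small groups that oscillate with period two, in the manner of a flashing ratchet (Reimann 2002). Clock gadgets also drive the construction of Goles et al.\ (2016), where they rely on the imposed schedule.

\subsection{Meeting systems}

\begin{definition}[Meeting system]
A \emph{meeting system} over $P$ has a finite set $C$ of \emph{travellers} and a finite set $Z$ of new atoms, called \emph{sites}. A \emph{place} is a set $\{z\}\cup S$ with $z\in Z$ and $S\subseteq P$. Each traveller $a$ has a set $Q_a$ of places and two maps $\sigma_a^0,\sigma_a^1:Q_a\to Q_a$. Places of different travellers that have the same site must be equal. In one \emph{step}, all travellers move at once: $a$ goes from $u$ to $\sigma_a^0(u)$ if she is alone at $u$, and to $\sigma_a^1(u)$ otherwise.
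\end{definition}

\begin{lemma}\label{lem:meeting}
Let $\Phi:\wp(P)^A\to\wp(P)^A$ be given by a Boolean circuit. There are a meeting system with $A\subseteq C$, sites $z_a$ for $a\in A$, places $u_b$ for $b\in C\setminus A$, and a number $T_0\geq1$ with the following property. If each $a\in A$ starts at $\{z_a\}\cup S_M(a)$ and each other $b$ at $u_b$, then after $T_0$ steps each $a$ is at $\{z_a\}\cup S_{\Phi(M)}(a)$ and each $b$ at $u_b$. The construction takes time polynomial in $|A|$, $2^{|P|}$, and the size of the circuit.
\end{lemma}

\begin{proof}
We may assume that all gates are NAND gates. The travellers are the agents in $A$, with set of states $\wp(P)$; the inputs and gates of the circuit, with states $0$ and $1$; and a helper with a single state. An \emph{instruction} $(a,\alpha,b,\beta,\alpha')$, with $a\neq b$, says that if $a$ is in state $\alpha$ and $b$ in state $\beta$, then $a$ passes to state $\alpha'$. Starting with all inputs and gates in state $0$, the following list of instructions applies $\Phi$ to the states of $A$.
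\begin{enumerate}
\item For all $a\in A$ and $p\in S\subseteq P$: if input $(a,p)$ is $0$ and $a$ is in state $S$, the input passes to $1$.
\item For each gate in topological order, and each of its arguments: if both the gate and the argument are $0$, the gate passes to $1$.
\item For all $a\in A$, $p\in P$, $S\subseteq P$, and $\beta\in\{0,1\}$: if $a$ is in state $S$ and output $(a,p)$ is $\beta$, then $a$ passes to $S$ with the value of $p$ set to $\beta$.
\item For each input or gate: if it is $1$ and the helper is in its only state, it passes to $0$.
\end{enumerate}
Number the instructions $0,\ldots,K-1$ and put $T_0=2K$. For each traveller $c$, state $\gamma$, and phase $t$ modulo $T_0$, let $u(c,\gamma,t)$ be a place of $c$ consisting of a new site. We make two exceptions. For $a\in A$, put $u(a,S,0)=\{z_a\}\cup S$. If instruction $i$ is $(a,\alpha,b,\beta,\alpha')$, identify $u(a,\alpha,2i+1)$ with $u(b,\beta,2i+1)$.

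Both maps of $c$ send $u(c,\gamma,t)$ to $u(c,\gamma,t+1)$, except that for instruction $i$ we put $\sigma_a^1(u(a,\alpha,2i+1))=u(a,\alpha',2i+2)$. All travellers keep a common phase, and $a$ meets $b$ at phase $2i+1$ exactly when the condition of instruction $i$ holds. Thus $T_0$ steps execute the list.
\end{proof}

\subsection{Blinkers and beacons}

Fix $k\geq3$. Lemma~\ref{lem:noswap} rested on the inequality $2k-2\leq k$. Its failure allows oscillation.

Let $X$ be a profile, $s$ an atom, and $U_1,U_2$ disjoint sets of $k-1$ atoms outside $X\cup\{s\}$. A \emph{blinker} consists of seven agents: a \emph{head} with profile $X$, and two agents with each of the profiles
\[
(X\triangle\{s\})\cup U_1,\qquad X\cup U_1\cup U_2,\qquad (X\triangle\{s\})\cup U_2.
\]

\begin{lemma}\label{lem:blinker}
Suppose that the head of a blinker has at most one neighbour outside it, and the other six agents have none. Then all seven change $s$ and nothing else. The result is the blinker with head $X\triangle\{s\}$.
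\end{lemma}

\begin{proof}
The four profiles form a cycle in which consecutive profiles are at distance $k$ and opposite ones at distance $2k-2>k$. Counting inside the blinker, in the order listed and beginning with the head, the numbers of neighbours are $5,5,6,5$. Of these, $4,3,4,3$ disagree on $s$, and at most two disagree on any other atom. With an additional neighbour, the head has at least four of six against her on $s$, and at most three of six on any other atom.
\end{proof}

Now fix a meeting system and put $n=|C|$. The \emph{base atoms} are those in $P\cup Z$ and the route atoms introduced below. A \emph{position} is a set of base atoms, and two positions are \emph{adjacent} if they differ in one atom. Give each traveller $a$ a set $J_a$ of $\lfloor k/2\rfloor$ new atoms. She is \emph{at} position $x$ if her profile is $J_a\cup x$.

A \emph{beacon} for $a$ is the head of a blinker, with profile $J_a\cup x\cup W$ for some position $x$. The atoms in $W$, $U_1$, and $U_2$ are \emph{private}, that is, used by this blinker only. The beacon \emph{attracts} at $x$ if $|W|=k-1$, \emph{rests} at $x$ if $|W|=k$, and is \emph{hidden} if $|W|=k+1$. By the choice of the oscillating atom $s$, we obtain three kinds of beacon for either parity.
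\begin{itemize}
\item A \emph{lure} attracts at $x$ in rounds of that parity and rests at $x$ in the others. Here $s$ is private.
\item A \emph{shuttle} attracts at $x$ in rounds of that parity and at an adjacent position $y$ in the others. Here $x\triangle y=\{s\}$.
\item A \emph{brake} rests at $x$ in rounds of that parity and is hidden in the others. Here $s$ is private.
\end{itemize}
Our population consists of the travellers and finitely many such blinkers. We say that an agent \emph{sees} her neighbours.

\begin{lemma}\label{lem:beacons}
Consider a round at whose start all blinkers are intact and every traveller is at some position.
\begin{enumerate}
\item[(i)] Every blinker behaves as in Lemma~\ref{lem:blinker}.
\item[(ii)] Apart from travellers, a traveller $a$ at $x$ sees exactly those of her own beacons that attract or rest at $x$, or attract at a position adjacent to $x$. She adopts no private atom and no atom of $J_b$ for $b\neq a$.
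\item[(iii)] If the beacons she sees at one position $y$ outnumber all other beacons she sees by more than $n$, then she is at $y$ after the round.
\end{enumerate}
\end{lemma}

\begin{proof}
Members of different blinkers differ in at least $2k-2>k$ private atoms. So do a traveller and a member of a blinker other than its head. A beacon for $a$ differs from any other traveller in at least $2\lfloor k/2\rfloor+k-1>k$ atoms. This gives (i). The distance from $a$ at $x$ to her own beacon at $y$ is $h(x,y)+|W|$, which gives the first part of (ii). A private atom, or an atom of $J_b$, is held by at most one of her neighbours, and she does not hold it herself. This gives the second part. In (iii), the beacons at $y$ are a strict majority of her neighbours, and they agree with $J_a\cup y$ on every atom that is not private.
\end{proof}

\subsection{Routes}

For each traveller $a$, place $u\in Q_a$, and $i\in\{0,1\}$, we build a \emph{route of type $i$} from $u$ to $u'=\sigma_a^i(u)$. Let $\rho$ be the total number of routes. Let $L_0$ be the least even number with
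\[
L_0\geq|P|+2\qquad\text{and}\qquad(4/3)^{L_0-1}\geq3000\rho,
\]
and put $R=3L_0+6$. Every route will take $R$ rounds, and $R$ is even.

\paragraph{The path.}
Each route has its own atoms $c_0,\ldots,c_j$, with $j\geq1$ chosen below. Its path starts at $u$ and changes one atom at a time. It adds $c_0$ and then deletes the elements of $u$, the site first. It continues through
\[
\{c_0\},\ \{c_0,c_1\},\ \{c_1\},\ \ldots,\ \{c_{j-1},c_j\},\ \{c_j\}.
\]
It then adds the elements of $u'$, the site last, and finally deletes $c_j$. The path has $|u|+|u'|+2j+2$ edges. Its positions other than the two ends are called \emph{inner}.

Among all places and inner positions, \emph{an inner position is adjacent only to its predecessor and successor on its own path}. Indeed, inner positions of different routes differ in at least two route atoms. An inner position adjacent to a place contains a site, so it is $u\cup\{c_0\}$ or $u'\cup\{c_j\}$, and the place is $u$ or $u'$, respectively. Within one path the claim is immediate from the description. Two places may be adjacent to each other.

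\paragraph{The timetable.}
In each round the traveller either \emph{pauses} or \emph{moves} to the next position of the path. A route of type $i$ begins with $i$ pauses. It continues with $g$ moves, called the \emph{ascent}, and ends with $L$ \emph{blocks} of the form pause, move, move. We choose $g$, $L$, and $j$ by
\[
i+g\in\{3,6\},\qquad g\equiv|u|+|u'|\pmod 2,\qquad i+g+3L=R,\qquad |u|+|u'|+2j+2=g+2L.
\]
Then $g\geq2$ and $L\in\{L_0,L_0+1\}$. Also $j\geq1$, because $|u|+|u'|\leq2|P|+2$. Write $x_t$ for the scheduled position at the start of round $t$, so that $x_0=u$ and $x_R=u'$.

\paragraph{The beacons.}
For $0\leq\ell\leq L_0$ and $0\leq t\leq5$, put
\[
w_\ell=4^\ell\,3^{L_0+2-\ell}\,n,\qquad D=3\rho w_0,\qquad v_t=4^t(D+2).
\]
Thus $w_\ell\geq9n$, $w_{\ell+1}=\frac43w_\ell$, and
\begin{equation}\label{eq:junction}
3w_{L_0-1}\geq3000D>1365(D+2)+n=v_0+\cdots+v_5+n.
\end{equation}
We install the following beacons for each traveller $a$, the first two kinds on each of her routes.
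\begin{enumerate}
\item[(a)] For a move of the ascent in round $t$, take $v_t$ lures that attract at $x_{t+1}$ in rounds of the parity of $t$.
\item[(b)] Consider a block that occupies rounds $t-1,t,t+1$ and is followed by $\ell$ further blocks. Take $w_\ell$ lures that attract at $x_{t+1}$ in rounds of the parity of $t$. Take $2w_\ell$ shuttles that attract at $x_{t+1}$ in those rounds and at $x_{t+2}$ in the others. Take brakes that rest at $x_{t-1}=x_t$ in rounds of the parity of $t-1$, their number exceeding that of all lures and shuttles in the population by $n+1$.
\item[(c)] For each $u\in Q_a$ at which $d$ routes of $a$ end, take $D-3dw_0$ brakes that rest at $u$ in even rounds.
\end{enumerate}
The ascent is driven by rapidly growing numbers of lures. The blocks bring these numbers down again, which allows routes to be joined into cycles.

The last block of a route has $t=R-2$, which is even. Hence the beacons at and next to the ends of routes behave as follows. In even rounds, $3w_0$ beacons attract at the last inner position of each route, and none attracts at a place. In odd rounds, none attracts at a last inner position, and at most $D$ in total attract at places.

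\begin{lemma}\label{lem:route}
Suppose that every traveller is at one of her places at the start of an even round. Then $R$ rounds of $\Maj$ carry out one step of the meeting system and restore all blinkers.
\end{lemma}

\begin{proof}
Call that round $0$. We show by induction on the round that each traveller follows her route of type $0$ if she is alone at the start, and her route of type $1$ otherwise. The induction hypothesis lets us apply Lemma~\ref{lem:beacons}. Fix a traveller $a$ starting at $u$.

\emph{Round $0$.} Another traveller at $u$ is at distance $2\lfloor k/2\rfloor\leq k$ from $a$. One at a different place has a different site and is at distance at least $2\lfloor k/2\rfloor+2>k$. So $a$ sees exactly the travellers at $u$. She also sees $D-3dw_0$ brakes at $u$, and $3w_0$ beacons on each of her $d$ incoming routes. Finally, she sees $v_0=D+2$ lures at the first inner position of her route of type $0$. The corresponding lures on the route of type $1$ belong to round $1$ and are resting, so she does not see them.

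If she is alone, the $D+2$ lures are a strict majority of her $2D+3$ neighbours, and she moves to their position. Otherwise she has at least $2D+4$ neighbours. Exactly $D+2$ disagree with her on the first atom of the route of type $0$. At most $3w_0\leq D$ disagree on any other base atom, and fewer than $n\leq D$ on an atom of $J_a$. Hence she pauses, as type $1$ prescribes.

In all remaining rounds we verify the condition of Lemma~\ref{lem:beacons}(iii).

\emph{A move of the ascent in round $t\geq1$.} She sees $v_t$ lures at $x_{t+1}$. Every other beacon she sees is a lure for an earlier round of the same route, or a shuttle at a place. This also holds when $t=1$ and she is still at $u$: the brakes at $u$ are hidden, and nothing attracts on the incoming routes or on the route of type $0$ next to $u$. The other beacons therefore number at most
\[
v_0+\cdots+v_{t-1}+D<\tfrac13v_t+\tfrac14v_t<v_t-n.
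\]

\emph{The pause of a block.} She sees the brakes of the block at her own position. All beacons she sees elsewhere are lures or shuttles, and the brakes outnumber these by more than $n$.

\emph{The first move of a block, in round $t$.} The brakes are now hidden, and she sees $3w_\ell$ beacons at $x_{t+1}$. In the first block, all other beacons she sees are lures of the ascent, since $g\geq2$. As $\ell\geq L_0-1$, inequality \eqref{eq:junction} applies. In a later block, the lures of the preceding block are resting at the preceding position and are not seen. Its $2w_{\ell+1}=\frac83w_\ell$ shuttles attract at her own position. The margin is $\frac13w_\ell>n$.

\emph{The second move of a block, in round $t+1$.} She is at $x_{t+1}$, where she sees $w_\ell$ resting lures, and she sees at least $2w_\ell$ shuttles at $x_{t+2}$. The only beacons that ever attract at $x_t$ are the lures for round $t-2$ of the ascent or the shuttles of the preceding block. They do so only in rounds of the parity of $t$. The margin is therefore at least $w_\ell>n$.

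This completes the induction. The blinkers are restored because $R$ is even.
\end{proof}

\subsection{The reproduction theorem}

\begin{theorem}[Reproduction]\label{thm:main}
Fix $k\geq3$. For all finite nonempty $A$ and $P$, every map $\Phi:\wp(P)^A\to\wp(P)^A$ is reproduced at radius $k$ by some environment. The environment and the delay can be computed from a Boolean circuit for $\Phi$ in time polynomial in $|A|$, $2^{|P|}$, and the size of the circuit.
\end{theorem}

\begin{proof}
Take the meeting system of Lemma~\ref{lem:meeting} and install the beacons above. Put $H(a)=J_a\cup\{z_a\}$ for $a\in A$ and $H(b)=J_b\cup u_b$ for the other travellers. Give the blinkers their profiles for even rounds. By Lemmas~\ref{lem:meeting} and~\ref{lem:route}, equation~\eqref{eq:reproduce} holds with $T=RT_0$. Since $L_0=O(|P|+\log\rho)$, the numbers $w_\ell$ and $v_t$ are polynomial in $2^{|P|}$, $\rho$, and $n$. So are the numbers of agents and atoms.
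\end{proof}

\begin{corollary}[The critical radius]\label{cor:critical}
Every feed model, over any pseudometric $\delta$, is reproduced at radius $k$ by some environment if and only if $k\geq3$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Corollary~\ref{cor:no}.
\end{proof}

Given the table of $\delta$ rounded up to $G$, evaluating all subformulas of $\Act$ at all agents yields a circuit of size polynomial in $|A|$, $2^{|P|}$, and the size of $\Act$. The environment is then polynomial in the same quantities. Applying Theorem~\ref{thm:main} to a binary counter also gives runs of $\Maj$ with period at least $2^{N^c}$, for arbitrarily large numbers $N$ of agents and a constant $c>0$.

The thresholds of Li and Yan are fractions of $|P|$. The next construction passes from a fixed radius to any fixed threshold, however close to $1$.

\begin{proposition}\label{prop:mirror}
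Fix $k$ and a rational $r$ with $0<r<1$. Every Hamming model $M$ can be extended in polynomial time to a Hamming model whose run at threshold $r$, restricted to the agents and atoms of $M$, is the run of $M$ at radius $k$. The agents of $M$ never hold a new atom, and they always differ from every new agent in at least $k+2$ atoms.
\end{proposition}

\begin{proof}
Add a set $Y$ of at least $k+2$ atoms held by nobody, so that $N=|P\cup Y|$ satisfies $N-k-1\geq rN$. For each agent $a$, add a \emph{mirror} $\bar a$ whose profile is the complement of hers in $P\cup Y$, and put $\bar{\bar a}=a$. Then add further atoms, held by nobody, until their total number $N'$ satisfies $\lfloor rN'\rfloor=N-k-1$. This is possible because $r<1$. These last atoms never change.

An agent $b$ fails to be a neighbour of an original agent $a$ iff $h(a,b)\geq N-k$, that is, iff $h(a,\bar b)\leq k$. As $|Y|>k$, the non-neighbours of $a$ are exactly the mirrors of her neighbours in $M$ at radius $k$. The whole population is evenly split on each $p\in P\cup Y$. Hence $o_p(a)-s_p(a)$ is the negative of the corresponding difference among her non-neighbours, and so equals its value in $M$ at radius $k$. Thus $a$ changes the same atoms as in $M$. By symmetry $\bar a$ changes them too, and the argument repeats in the next round.
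\end{proof}

Consequently, at every rational threshold $0<r<1$, every run of every feed model is obtained by restricting and periodically sampling a run of $\Maj$. Here, unlike in Theorem~\ref{thm:main}, some added agents depend on the initial model, namely the mirrors of the agents in $A$.

\section{Bubbles under the majority feed}

\subsection{Predicting formation, persistence, and dissolution}

Suppose we are given a Hamming model as a list of profiles, a group $I$, a grid, and thresholds $\varepsilon<\eta$. We may ask whether, under $\Maj$, the bubble $I$ forms in some round, whether it dissolves in some round, and whether it persists in every round.

\begin{theorem}[Complexity of prediction]
The three problems are decidable in polynomial time at radius $k\leq2$. They are PSPACE-complete at every fixed radius $k\geq3$, and at every fixed rational threshold $0<r<1$.
\end{theorem}

\begin{proof}
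For $k\leq2$, it suffices to compute $\binom{|A|}2+1$ rounds, by Theorem~\ref{thm:stable}. In general, $2^{|A||P|}$ rounds suffice, and they can be computed in polynomial space.

For hardness, we use the following PSPACE-complete problem (Goles et al.\ 2016, Lemma~3). Given a circuit $\Phi:\{0,1\}^A\to\{0,1\}^A$, an input $x$, and $a\in A$, decide whether $\Phi^t(x)_a=1$ for some $t$. We may assume $x_a=0$. Apply Theorem~\ref{thm:main} with $P=\{p\}$. In the resulting run, $a$ visits the place $u=\{z_a,p\}$ iff the answer is yes. She does not start there, and she leaves after each visit.

Add a group $I$ of two agents with profile $J_a\cup u\cup O$, where $O$ consists of $k+1$ new atoms. They differ from every other agent in at least $k+1$ atoms, so they neither change nor affect the run. Equality holds only for $a$, and only when she is at $u$. Take $\varepsilon=0$, and let $\eta$ be $k+1$ divided by the total number of atoms. Then $I$ is a bubble exactly when $a$ is not at $u$. If the answer is yes, the bubble dissolves and later forms again. Otherwise it persists forever. As PSPACE is closed under complement, all three problems are hard.

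For a fixed threshold, apply Proposition~\ref{prop:mirror} to this model with $k=3$, and recompute $\eta$ from the new number of atoms. The mirrors stay at least $k+2$ atoms away from $I$, so the same equivalences hold.
\end{proof}

\subsection{Drifting bubbles}

One might expect a very cohesive and very isolated bubble to be safe, provided that the outsiders do not approach it. Under averaging, such a group stays in its own convex hull. Under $\Maj$ with $\varepsilon\leq r\leq\eta$, its members agree after one round on every atom on which they were not evenly split, and they then stay put until an outsider comes within range. The expectation fails already for $r=\varepsilon/2$.

The construction uses the recursive majority quorums of Kumar (1991). On fixed graphs, Berger (2001) showed that a set of bounded size can convert an arbitrarily large population. Here the graph is generated by the profiles, and every member initially holds only a small fraction of the attitudes that spread.

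\begin{theorem}[Drifting bubbles]
Let $m\geq8$. There is a Hamming model consisting of a group $I$ and one outsider such that, under $\Maj$ with threshold $2/m$, at every stage $t\leq m-4$:
\begin{enumerate}
\item[(i)] any two members of $I$ are within distance $4/m$;
\item[(ii)] each member holds exactly the fraction $(t+2)/m$ of all atoms, and the outsider holds all atoms.
\end{enumerate}
Hence, for all $\varepsilon,\eta\in G$ with $4/m\leq\varepsilon<\eta\leq1-3/m$, the group is an $(\varepsilon,\eta)$-bubble at stage $0$, and it dissolves before any member has had the outsider as a neighbour.
\end{theorem}

\begin{proof}
Take a complete ternary tree of height $d=m-2$, and let $I$ be its set of leaves, which have height $0$. A \emph{pruning} deletes exactly one of the three edges below each internal node. The atoms of \emph{level} $j$, for $1\leq j\leq d$, are the pairs $(j,\omega)$ with $\omega$ a pruning. Level $d$ is taken in three copies. We measure sets of atoms in units of $|P|/m$, so level $d$ has size $3$, each other level has size $1$, and the radius is $2$.

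For a node $x$ of height $t$, let $S(x)$ contain $(j,\omega)$ iff $j\leq t$ or $\omega$ keeps the path from $x$ up to its ancestor of height $j$. For an internal node $x$, each atom in $S(x)$ is held by at least two of its children, and each other atom by none. So $S(x)$ is the majority of the profiles of its children.

Put $q_i=(2/3)^i$. A node of height $t<d$ holds all levels up to $t$ and the fraction $q_i$ of level $t+i$. Since the top level is tripled, its atoms of levels $t+i$ and higher have total size $3q_i$, for $1\leq i\leq d-t$. In particular, those above level $t$ have size $2$. Thus $S(x)$ has size $t+2$, and two nodes of height $t$ differ by at most $4$.

Now let two nodes of height $t$ have their lowest common ancestor at height $t+\ell$, where $\ell\geq1$, and choose a pruning uniformly at random. For $i<\ell$, their paths up to height $t+i$ are kept independently. For $i\geq\ell$, both are kept with probability $\frac13q_{\ell-1}^2q_{i-\ell}=\frac12q_{\ell-1}q_i$. The fraction of level $t+i$ on which the nodes disagree is therefore
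\[
2q_i(1-q_i)\quad\text{if }i<\ell,\qquad\qquad q_i(2-q_{\ell-1})\quad\text{if }i\geq\ell.
\]
For $\ell=1$, their distance is $3q_1=2$. For $\ell=2$, it is $\frac49+\frac43\cdot3q_2=\frac{20}9>2$. For $\ell\geq3$, both expressions are at least $\frac43q_i$ when $i\geq3$, so the distance is at least
\[
\tfrac49+\tfrac{40}{81}+\tfrac43\cdot3q_3=\tfrac{172}{81}>2.
\]

Give each leaf $x$ the profile $S(x)$, and give the outsider the profile $P$. We claim that at each stage $t\leq m-4$ every leaf has the profile of its ancestor of height $t$, and the outsider is unchanged. Suppose this holds for some $t<m-4$. The outsider is at distance $m-t-2>2$ from all members, so she sees none of them and none sees her. By the computation above, the neighbours of a leaf are exactly the leaves below its ancestor $y$ of height $t+1$. They form three groups of equal size, carrying the profiles of the children of $y$. The leaf therefore adopts $S(y)$. This proves the claim, and with it (i) and (ii).

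The normalized distance to the outsider starts at $1-2/m>\eta$ and falls by $1/m$ in each round. The bubble dissolves when this distance reaches $\eta$, which still exceeds $2/m$.
\end{proof}

\section{Conclusion}

We compared the external and internal sources of change in the logic of filter bubbles. At radius at most two, simultaneous majority influence stabilized after quadratically many changes. From radius three on, it reproduced every feed model inside a suitable environment, and predicting bubbles became PSPACE-complete. We also found bubbles that stay cohesive while carrying themselves from almost no attitudes to almost all of them. These are worst-case results: the populations are carefully arranged, and reproduction concerns only the original agents and attitudes at the sampled stages. It remains open which stabilizing feeds can be reproduced at radius two, and what the critical radius is when a change requires a supermajority.

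\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Baccini, E., Z. Christoff, and R. Verbrugge (2022). Opinion diffusion in similarity-driven networks. \emph{Logic and the Foundations of Game and Decision Theory (LOFT 14)}.
\item Berger, E. (2001). Dynamic monopolies of constant size. \emph{Journal of Combinatorial Theory, Series B} 83, 191--200.
\item Bhattacharyya, A., M. Braverman, B. Chazelle, and H. L. Nguyen (2013). On the convergence of the Hegselmann--Krause system. \emph{Proceedings of ITCS 2013}, 61--66.
\item Chazelle, B. (2012). The dynamics of influence systems. \emph{Proceedings of FOCS 2012}, 311--320.
\item Goles, E., F. Fogelman-Souli\'e, and D. Pellegrin (1985). Decreasing energy functions as a tool for studying threshold networks. \emph{Discrete Applied Mathematics} 12, 261--277.
\item Goles, E., P. Montealegre, V. Salo, and I. T\"orm\"a (2016). PSPACE-completeness of majority automata networks. \emph{Theoretical Computer Science} 609, 118--128. Lemma number as in arXiv:1501.03992.
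\item Goles, E., and J. Olivos (1980). Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics} 30, 187--189.
\item Hegselmann, R., and U. Krause (2002). Opinion dynamics and bounded confidence: models, analysis and simulation. \emph{Journal of Artificial Societies and Social Simulation} 5(3).
\item Hoefer, M., T. Koglin, J. Lindner, and J. Schramek (2026). Ordinal Hegselmann--Krause systems. arXiv:2611.24449.
\item Kumar, A. (1991). Hierarchical quorum consensus: a new algorithm for managing replicated data. \emph{IEEE Transactions on Computers} 40, 996--1004.
\item Li, L., and J. Yan (2026). Logics of filter bubbles. arXiv:2609.21565.
\item Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. \emph{Physics Reports} 361, 57--265.
\item R\'ios-Wilson, M., and G. Theyssier (2021). On symmetry versus asynchronism: at the edge of universality in automata networks. arXiv:2105.08356.
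\item Roozbehani, M., A. Megretski, and E. Frazzoli (2008). Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms. \emph{Proceedings of the 47th IEEE Conference on Decision and Control}.
\item Smets, S., and F. R. Vel\'azquez-Quesada (2020). A logical analysis of the interplay between social influence and friendship selection. \emph{Dynamic Logic: New Trends and Applications (DaL\'i 2019)}, Springer.
\end{list}

\end{document}
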